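\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}[mylemma]{Theorem}
\newtheorem{myproposition}[mylemma]{Proposition}
\theoremstyle{definition}
\newtheorem{mydefinition}[mylemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}[1]{\texttt{V#1}}
\newcommand{\DC}{\Delta_{\mathcal C}}
\newcommand{\DE}{\Delta_{\mathcal E}}
\newcommand{\pmat}[1]{\begin{pmatrix} #1 \end{pmatrix}}

\begin{document}

\begin{abstract}
The circuit diameter of a polytope relaxes its graph diameter: a step may follow any direction that can become an edge when the facets are translated, and it continues as far as feasibility allows. Stephen and Yusun speculated that, in every realization of the Klee-Walkup polytope $Q_4$, these extra directions bring the diameter below the Hirsch bound of 5.

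We disprove this with an explicit realization of $Q_4$ that has circuit diameter 5. We then construct bounded $d$-dimensional polytopes with $f$ facets and circuit diameter exactly $f-d$ whenever $d<f\le 3d-3$, and for every $f>d$ when $d\ge 8$. The same method shows that the largest circuit diameter of a 3-polytope with $f$ facets is $\lfloor 2f/3\rfloor-1$.
\end{abstract}

\title{Hirsch-Sharp Polytopes for the Circuit Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{intro}

The \emph{Hirsch bound} for a $d$-dimensional polytope with $f$ facets is $f-d$. The graph diameter can exceed it~\cite{santos}, but it remains the standard benchmark, and polytopes that attain it are called \emph{Hirsch-sharp}. For $f\le 2d$ a product of simplices will do. The classical examples with more facets are built from the Klee-Walkup polytope $Q_4$, which has dimension 4, nine facets and graph diameter 5~\cite{kleewalkup}.

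Here we ask whether these examples can stay Hirsch-sharp when circuit steps are allowed. Stephen and Yusun~\cite{sy} found realizations of $Q_4$ with circuit diameters 3 and 4. They showed that in every realization, the two vertices at graph distance 5 are joined by a circuit walk of at most four steps in at least one direction, and they speculated that this holds in both directions. We show that it does not, so their one-sided result is best possible. We go on to attain the Hirsch bound for circuit walks whenever $f\le 3d-3$ or $d\ge 8$. We also show that the largest circuit diameter of a $d$-polytope with $f$ facets equals the largest graph diameter when $d\le 3$ or $f-d\le 6$.

\section{Circuit Walks and Diameters}\label{sec:circ}

\subsection{Background and Definitions}

We consider full-dimensional pointed polyhedra $P=\{x\in\R^d: Ax\ge b\}$ with $A$ rational, $b$ real, and one inequality for each facet. Polytopes are bounded. The \emph{slack} of row $i$ is $a_ix-b_i$, and $H_i$ is the hyperplane where it vanishes.

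\begin{mydefinition}
A \emph{circuit} of $P$ is a nonzero vector orthogonal to $d-1$ linearly independent rows of $A$. Given a set $D$ of directions, a \emph{$D$-walk} of length $\ell$ in $P$ is a sequence $y^0,\dots,y^\ell$ of points of $P$ in which each step $y^j-y^{j-1}$ is a positive multiple of an element of $D$ and cannot be prolonged inside $P$. If $D$ is the set of circuits of $P$, this is a \emph{circuit walk}.
\end{mydefinition}

We do not normalize circuits. Up to scaling they are rational and finite in number. The \emph{circuit distance} from one vertex to another is the least length of a circuit walk from the first to the second. The \emph{circuit diameter} is its maximum over ordered pairs of vertices, and it is at most the graph diameter. We write $\DC(f,d)$ and $\DE(f,d)$ for the largest circuit diameter and the largest graph diameter of a $d$-polytope with $f$ facets.

\subsection{Hirsch-Sharp Polytopes}

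Using wedges, truncations and a gluing operation called blending, Holt and Klee~\cite{holtklee} and Fritzsche and Holt~\cite{fritzscheholt} proved that $\DE(f,d)\ge f-d$ when $f\le 3d-3$ or $d\ge 8$. Holt~\cite{holt} later added the case $d=7$. See~\cite{kimsantos} for an exposition. The combinatorial plan of our construction, including the matching of `fast' edges with `slow' ones, is theirs.

Borgwardt, Finhold and Hemmecke~\cite{bfh} introduced the circuit diameter and proposed $f-d$ as an upper bound. Natura~\cite{natura} proved a bound of $O(m^2\log m)$, where $m=f-d$. In the other direction, Borgwardt, De Loera and Finhold~\cite{hierarchy} showed that $\DC(f,2)=\lfloor f/2\rfloor$, and Black, N\"obel and Steiner~\cite{bns} built polygons with large monotone circuit distances by a recursive construction. Products of polygons with cubes give $\DC(f,d)\ge\lfloor f/2\rfloor$ for $f\ge 2d$. We know of no earlier bound with a larger coefficient of $f$ in a fixed dimension, and of no earlier polytope with $f>2d$ shown to have circuit diameter $f-d$. The question for $Q_4$ was raised again by Borgwardt, Stephen and Yusun~\cite{bsy}.

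The graph constructions do not transfer directly. Wedging can shorten circuit walks~\cite{bsy}. Moreover, each piece glued to a polytope creates new circuits, and these are available in all the other pieces. We will choose the geometry so that they do not help.

\subsection{Generic Right-Hand Sides}

A step \emph{enters} $H_i$ if it ends on $H_i$ and does not start there. Every step of a $D$-walk enters some $H_i$. Let $V$ be a $\Q$-subspace of $\R$. A set $Z$ of rows is \emph{generic over $V$} if $b_i\in V$ for $i\notin Z$, and the $b_i$ with $i\in Z$ are linearly independent over $\Q$ modulo $V$. The next lemma is a variant of the $\mathcal C$-simplicity of~\cite{bsy}.

\begin{mylemma}\label{generic}
Let $Z$ be generic over $V$. Let $y^0\in V^d$ and $y^1,\dots,y^\ell\in\R^d$, where each step $y^j-y^{j-1}$ is a real multiple of a rational vector. Suppose there are rows $i_1,\dots,i_\ell$ with $y^j\in H_{i_j}$ such that, for each $j$, either step $j$ enters $H_{i_j}$ or $i_j\in Z\setminus\{i_1,\dots,i_{j-1}\}$.

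If $i\in Z$ and $y^j$ is the first point of the sequence on $H_i$, then $j\ge1$, $i=i_j$, and step $j$ enters no hyperplane other than $H_i$.
\end{mylemma}

\begin{proof}
Let $V_j=V+\Q b_{i_1}+\dots+\Q b_{i_j}$. A point of $V_j^d$ lies on no $H_i$ with $i\in Z\setminus\{i_1,\dots,i_j\}$. So if $y^{j-1}\in V_{j-1}^d$, then step $j$ enters $H_{i_j}$ under either alternative. Writing $g$ for its rational direction, we get
\[
y^j=y^{j-1}+\frac{b_{i_j}-a_{i_j}y^{j-1}}{a_{i_j}g}\,g\in V_j^d .
\]
By induction $y^j\in V_j^d$ for all $j$.

Now let $y^j$ be the first point on $H_i$. Then $i$ belongs to $\{i_1,\dots,i_j\}$ but not to $\{i_1,\dots,i_{j-1}\}$, so $i=i_j$. If step $j$ entered another hyperplane, we could take that one as $i_j$ and obtain a contradiction from the sequence $y^0,\dots,y^j$.
\end{proof}

\section{The Klee-Walkup Polytope}\label{se:polytope}

Let $\hat Q_4=\{x\in\R^4: x\ge0,\ Bx\le c\}$, where
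\[
B=\pmat{136&118&299&293\\ 118&136&293&299\\ 125&135&294&297\\ 135&125&297&294\\ 100&100&300&300}
\quad\text{and}\quad
c=\pmat{1\\1\\1\\1\\1}+10^{-40}\pmat{\sqrt2\\ \sqrt3\\ \sqrt5\\ \sqrt7\\ 0}.
\]
We number the rows of $B$ as facets $1,2,3,4,9$ and the coordinate hyperplanes as facets $5,6,7,8$. Vertices are named by their facets, so the origin is \V{5678}. The square roots serve only to make Lemma~\ref{generic} applicable.

\begin{mytheorem}\label{Q4thm}
The polytope $\hat Q_4$ is a realization of $Q_4$ with circuit diameter 5.
\end{mytheorem}

\subsection{A Family of Projective Images}

We start from the realization $\tilde Q_4=\{x: Ax\ge-\mathbf 1\}$ of Kim and Santos~\cite[Section 3.3]{kimsantos}, where
\[
A^T=\pmat{3&-3&-2&2&-3&3&1&-1&0\\ -3&3&1&-1&-3&3&2&-2&0\\ -1&-1&-1&-1&1&1&1&1&0\\ -2&-2&-3&-3&-2&-2&-3&-3&2}.
\]
This is the realization that has circuit diameter 3 in~\cite{sy}. It is simple, and its vertices are
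\begin{center}\tt
1234 1345 2346 1458 3458 2367 3467 3478 1478\\
2378 1467 2358 1678 2578 5678 1239 1249 1359\\
2469 1469 2359 1589 2679 1689 2579 5679 5689.
\end{center}
Two vertices are adjacent when they share three labels. The vertices \V{5678} and \V{1234} are at graph distance 5, and every other pair is at distance at most 4 (see also~\cite[Section 4.1]{sy}).

Let $s_1,\dots,s_9$ be the slacks of $\tilde Q_4$, with the fifth and sixth divided by 6 and the ninth multiplied by 2. They satisfy
\begin{equation}\label{rel}
\begin{aligned}
s_1&=s_9-36s_5-18s_6+\phantom{1}s_7+7s_8,\\
s_2&=s_9-18s_5-36s_6+7s_7+\phantom{1}s_8,\\
s_3&=s_9-25s_5-35s_6+6s_7+3s_8,\\
s_4&=s_9-35s_5-25s_6+3s_7+6s_8.
\end{aligned}
\end{equation}
The nonnegative solutions of~\eqref{rel} form the 5-dimensional cone $C$ over $\tilde Q_4$. Put
\[
h=s_5+s_6+3s_7+3s_8\qquad\text{and}\qquad K_\delta=\{s\in C: h+\delta s_9=1\}.
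\]
For $\delta>0$ this is a projective image of $\tilde Q_4$. In $K_0$ the vertex \V{5678} has gone to infinity and all other vertices remain. The coordinates $x=(s_5,\dots,s_8)/100$ identify $K_{1/100}$ with $\{x\ge0: Bx\le\mathbf 1\}$.

The next definition describes the intermediate points of a four-step walk from \V{5678} to \V{1234}.

\begin{mydefinition}
A \emph{shortcut} is a triple of nonnegative vectors $p^1,p^2,p^3\in\R^9$ such that, for some distinct $i,j,k\in\{1,2,3,4\}$:
\begin{enumerate}
\item $s_i$ vanishes at all three points, $s_j$ at $p^2$ and $p^3$, and $s_k$ at $p^3$;
\item at least three of $s_5,\dots,s_8$ vanish at $p^1$;
\item consecutive points agree in at least three coordinates.
\end{enumerate}
\end{mydefinition}

\begin{mylemma}\label{noshort}
For $0\le\delta\le 1/100$, the polyhedron $K_\delta$ contains no shortcut.
\end{mylemma}

\begin{proof}
Suppose it does. The neighbours of \V{5678} in $Q_4$ are \V{1678}, \V{2578}, \V{5679} and \V{5689}, so $p^1$ is \V{1678} or \V{2578}. The permutation $(12)(34)(56)(78)$ preserves $K_\delta$, so we may assume that $p^1=\V{1678}$ and $i=1$.

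On facet 1 we have
\begin{align*}
s_2&=18s_5-18s_6+6s_7-6s_8, & s_4&=s_5-7s_6+2s_7-s_8,\\
s_3&=11s_5-17s_6+5s_7-4s_8, & s_9&=36s_5+18s_6-s_7-7s_8,
\end{align*}
and the equation $h+\delta s_9=1$ becomes
\[
s_5=\frac{1}{1+36\delta}-\frac{1+18\delta}{1+36\delta}\,s_6-\frac{3-\delta}{1+36\delta}\,s_7-\frac{3-7\delta}{1+36\delta}\,s_8 .
\]
The last three fractions exceed $1/2$, $2$ and $0$, respectively. Substituting, we find that each of $s_2,s_3,s_4,s_5,s_9$ is an affine function of $(s_6,s_7,s_8)$ with three negative coefficients. These five slacks therefore strictly decrease from \V{1678} to any other point of facet 1.

Since $p^2$ lies on facet $j$, it differs from $p^1$. By condition (3), two of $s_6,s_7,s_8$ vanish at $p^2$, so $p^2$ is on an edge at \V{1678}. These edges end at \V{1478}, \V{1467} and \V{1689}. Hence $j=4$, and $p^2$ is \V{1478} or \V{1467}.

The point $p^3$ now lies on one of the edges joining \V{1234} to \V{1345} and \V{1249}. At the five vertices in question $s_1=s_4=0$. The other slacks are obtained by dividing each row of the following table by its last entry.
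\[
\begin{array}{c|rrrrrrr|l}
 & s_2&s_3&s_5&s_6&s_7&s_8&s_9& h+\delta s_9\\ \hline
\V{1478}&108&60&7&1&0&0&270& 8+270\delta\\
\V{1467}&12&7&1&0&0&1&29& 4+29\delta\\ \hline
\V{1345}&6&0&0&3&11&1&36& 39+36\delta\\
\V{1234}&0&0&1&1&6&6&6& 38+6\delta\\
\V{1249}&0&6&7&1&18&36&0& 170
\end{array}
\]
At the last three vertices, and hence at $p^3$,
\[
s_2,s_3,s_5<\tfrac16,\qquad 0<s_6\le\tfrac1{13},\qquad s_7>0,\qquad 0<s_8\le\tfrac{18}{85},\qquad s_9<1 .
\]
At the first two vertices $s_2,s_3,s_5>1/6$, $s_7=0$ and $s_9>1$. At \V{1478} we also have $s_6\ge 1/10.7>1/13$ and $s_8=0$. At \V{1467} we have $s_6=0$ and $s_8\ge 1/4.29>18/85$. Thus $p^2$ and $p^3$ agree only in $s_1$ and $s_4$, contradicting (3).
\end{proof}

\subsection{A Realization of $Q_4$ with Circuit Diameter 5}

\begin{proof}[Proof of Theorem~\ref{Q4thm}]
In both of its symmetric cases, the proof of Lemma~\ref{noshort} uses only three kinds of information: vertex-facet incidences, signs of coefficients that are determined by the constraint matrix, and strict inequalities between slacks at vertices. Replacing $\mathbf 1$ by $c$ preserves all of these, as we verify in Section~\ref{se:comp}. So $\hat Q_4$ realizes $Q_4$, and its slack vectors contain no shortcut.

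Consider a circuit walk with at most four steps from the origin \V{5678} to \V{1234}. The rows $1,2,3,4$ are generic over $\Q$. By Lemma~\ref{generic}, the walk has exactly four steps, and each enters one of these four facets and nothing else. None of the four is left after being entered, since no later step could enter it again. This gives condition (1) for $y^1,y^2,y^3$.

A circuit leaves at least three slacks unchanged, which gives (3). Since $B$ is positive, the first step changes the slacks of facets $1,2,3,4,9$, which gives (2). We have found a shortcut, a contradiction. Hence the circuit diameter is at least 5, and the graph diameter gives equality.
\end{proof}

The same argument shows that three steps are needed to reach \V{1234} from either \V{1478} or \V{1467} within the 2-face on facets 1 and 4. Stephen and Yusun drew a heptagon with this behaviour, and noted that it was unclear whether it could occur in a realization of $Q_4$.

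\section{The Klee-Walkup Cap}\label{se:cap}

We now turn $Q_4$ into a piece that can replace a vertex of another polytope. Gluing will perturb the available directions, so we need a version of Lemma~\ref{noshort} that tolerates small errors. We use the maximum norm throughout.

\begin{mydefinition}
A \emph{cap} is a simple polyhedron $G=\{\xi\in\R^d:\xi\ge0,\ M\xi\ge a\}$, described irredundantly, where $M$ is rational and all entries of $M$ and $a$ are positive. The rows of $M$ define its \emph{new facets}.

For $\theta\ge0$, a nonzero vector $g$ is a \emph{$\theta$-circuit} of $G$ if $g/\|g\|$ is within $\theta$ of a circuit of norm 1. A \emph{$\theta$-entry} is a point of a new facet that, as a vector, is a $\theta$-circuit. It is \emph{remote} if one of its largest coordinates has index greater than 4.
\end{mydefinition}

The new facets are compact and avoid the origin. A nonnegative circuit is orthogonal to no row of $M$, so the 0-entries are the $d$ vertices of $G$ on the coordinate axes.

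\begin{mylemma}\label{cap}
For each $d\ge5$ there are a cap $G$ with five new facets $F_0,\dots,F_4$ and graph diameter at most 5, a vertex $v\in F_1\cap\dots\cap F_4$, and a number $\theta>0$ with the following properties.
\begin{enumerate}[(a)]
\item No remote $\theta$-entry lies on $F_1\cup\dots\cup F_4$.
\item There are no points $p^1,\dots,p^4$, lying on $F_1,\dots,F_4$ in some order, such that
\begin{itemize}
\item $p^1$ is a $\theta$-entry, or $p^1-q$ is a $\theta$-circuit for a remote $\theta$-entry $q$;
\item $p^2-p^1$, $p^3-p^2$ and $p^4-p^3$ are $\theta$-circuits or zero;
\item the slacks of $F_1,\dots,F_4$ at $p^4$ are at most $\theta$.
\end{itemize}
\end{enumerate}
\end{mylemma}

\begin{proof}
Take an integer $N\ge100$ and $\beta\in\R^4$ with $\|\beta\|\le1/N$. Use the coordinates $\xi=(s_5,s_6,s_7,s_8,t_1,\dots,t_{d-4})$, and set
\[
z=t_1+\dots+t_{d-4},\qquad t_0=N(h-1)+z,\qquad s_9=t_0+z .
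\]
For $i\le4$, define $s_i$ as the right side of~\eqref{rel} plus $\beta_i$. Let $G$ be given by $\xi\ge0$ together with $t_0\ge0$ (for $F_0$) and $s_i\ge0$ (for $F_i$, $1\le i\le4$). The last five inequalities have positive integer coefficients, and their right-hand sides are $N,N-\beta_1,\dots,N-\beta_4$.

\smallskip
\emph{The graph of $G$.} For $\beta=0$, the polyhedron $G$ is the section of the cone
\[
\{(s,t): s\in C,\ t\ge0,\ t_0+\dots+t_{d-4}=s_9\}
\]
by the hyperplane $h+(z-t_0)/N=1$. This is the cone over a simple polytope, the $(d-4)$-fold wedge of $Q_4$ over facet 9. The graph of the wedge has a copy of the graph of $Q_4$ for each $j=0,\dots,d-4$, on which $t_j=s_9$. We call it layer $j$. The layers share the vertices on facet 9, and the copies of every other vertex are pairwise adjacent.

Let $u_j$ be the copy of \V{5678} in layer $j$. For large $N$, the function $h+(z-t_0)/N$ is negative at $u_0$ and positive at all other vertices of the wedge. So $G$ is simple, its graph is that of the wedge with $u_0$ deleted, and all $d+5$ inequalities define facets. Simplicity ensures that this persists for sufficiently small $\beta$. For each large $N$ we fix such a $\beta$ with $1,\beta_1,\dots,\beta_4$ linearly independent over $\Q$. We let $v$ be the copy of \V{1234} in layer 0.

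To bound the graph diameter, take two vertices of $G$. Copies of \V{5678} and \V{1234} are joined in five steps through \V{5679}, \V{2579}, \V{2359} and \V{1239}. For any other pair with a vertex in a layer $j\neq0$, we move the second vertex to that layer in at most one step and finish in at most four more. In the remaining case both vertices are in layer 0 and off facet 9. Using paths that avoid $u_0$, each such vertex is within two steps of \V{3478}, except for \V{1234}, which needs three. So the graph diameter is at most 5.

\smallskip
\emph{The case $\theta=0$.} On $F_1\cup\dots\cup F_4$ we have $s_9\le36h+1$ and $|h-1|\le s_9/N$. Hence $s_9<58$, and on these facets
\begin{equation}\label{bounded}
|h-1|<58/N\qquad\text{and}\qquad s_1,\dots,s_9,t_0,\dots,t_{d-4}<70 .
\end{equation}
The remote 0-entries are the points $u_j=Ne_{4+j}$ with $j\ge1$. There $t_j=N$ and $s_i=N+\beta_i$ for $i\le4$. This proves (a).

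Suppose $p^1,\dots,p^4$ are as in (b). We claim that $s(p^1),s(p^2),s(p^3)$ is a shortcut. Let $p^0$ be the origin if $p^1$ is a 0-entry, and let $p^0=q$ otherwise. Apply Lemma~\ref{generic} to $p^0,\dots,p^4$ with $V=\Q$, taking $i_1,\dots,i_4$ to be $F_1,\dots,F_4$ in the given order. Each step enters its own facet and no other. Since $p^4$ is on all four, condition (1) follows.

Condition (2) is clear if $p^1$ is a 0-entry. Otherwise $q=u_j$ for some $j\ge1$, and by~\eqref{bounded} the circuit $p^1-u_j$ changes $s_1,\dots,s_4$ and $t_j$. It thus changes at most one of the other $d$ slacks of $G$, all of which vanish at $u_j$. This gives (2).

Finally, a circuit of $G$ fixes at least $d-1$ slacks. If it fixes all $d-3$ of $t_0,\dots,t_{d-4}$, then it fixes $s_9$ and two of $s_1,\dots,s_8$. Otherwise it fixes three of $s_1,\dots,s_8$. This gives (3) and proves the claim.

Being a shortcut is a closed condition. If (b) failed for arbitrarily large $N$, then by~\eqref{bounded} a subsequence of these shortcuts would converge to a shortcut in $K_0$. This contradicts Lemma~\ref{noshort}, so we can fix an $N$ for which (b) holds.

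\smallskip
\emph{Small positive $\theta$.} All points in (a) and (b) lie on the compact new facets of $G$. As $\theta\to0$, a limit of $\theta$-circuits is a circuit or zero, and a limit of (remote) $\theta$-entries is a (remote) 0-entry. A failure of (a) or (b) for arbitrarily small $\theta$ would therefore give a failure for $\theta=0$.
\end{proof}

\section{Polytopes with Many Facets}\label{se:many}

We now prove our two general results.

\begin{mytheorem}\label{sharp}
Let $f>d\ge2$. If $f\le3d-3$ or $d\ge8$, then there is a simple $d$-polytope with $f$ facets whose circuit diameter and graph diameter both equal $f-d$.
\end{mytheorem}

\begin{mytheorem}\label{exact}
For all $f>d\ge2$,
\[
\DC(f,d)\ge f-d-\left\lfloor\frac{f-d-1}{d}\right\rfloor .
\]
Moreover, $\DC(f,d)=\DE(f,d)$ if $d\le3$, if $f-d\le6$, or if $d=4$ and $f\le12$. In particular, $\DC(f,3)=\lfloor 2f/3\rfloor-1$.
\end{mytheorem}

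For the graph diameter, the lower bound in Theorem~\ref{exact} is classical~\cite[Proposition 2.4]{kimsantos}.

\subsection{Chains of Caps}

A \emph{chain} is a sequence $G_0,\dots,G_m$ of polyhedra in $\R^d$ built as follows. Each $G_k$ has a target vertex $v_k$, and an ordering $\eta^k_1,\dots,\eta^k_d$ of the slacks that vanish at $v_k$. The first $r_k$ of these are called \emph{slow} and the rest \emph{fast}. We also record a number $n_k$, which will be our lower bound on the distance to $v_k$.

We start with the simplex $G_0=\{\xi\ge0:\sum_j\xi_j\le1\}$, with $v_0=0$, $\eta^0=\xi$, $r_0=d-1$ and $n_0=1$. Each later $G_k$ is a cap of one of three types.

\begin{itemize}
\item[(T)] This type is allowed if $r_{k-1}\ge1$. Take $G_k=\{\xi\ge0:\sum_j\xi_j\ge1\}$, $v_k=e_1$ and $\eta^k=(\xi_2,\dots,\xi_d,\sum_j\xi_j-1)$. Set $r_k=r_{k-1}-1$ and $n_k=n_{k-1}+1$.
\item[(R)] This type is allowed if $r_{k-1}=0$. Take $G_k$, $v_k$ and $\eta^k$ as in (T). Set $r_k=d-1$ and $n_k=n_{k-1}$.
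\item[(K)] This type is allowed if $r_{k-1}\ge4$, which forces $d\ge5$. Take $G_k$ and $v_k$ from Lemma~\ref{cap}, and list the slacks of $F_1,\dots,F_4$ last. Set $r_k=d-4$ and $n_k=n_{k-1}+5$.
\end{itemize}

\begin{myproposition}\label{chain}
Given a chain, let $f$ be $d+1$ plus the total number of new facets of its caps. There is a simple $d$-polytope with $f$ facets, graph diameter at most $f-d$, and circuit diameter at least $n_m$.
\end{myproposition}

To build it, we fit a small copy of each cap into the corner at the preceding target. Given positive rationals $\mu_{kj}$ and positive reals $\varepsilon_k$, define affine coordinate systems $\xi^0,\dots,\xi^m$ on $\R^d$ by
\[
\xi^0=x,\qquad \xi^k_j=\frac{\mu_{kj}}{\varepsilon_k}\,\eta^{k-1}_j(\xi^{k-1})\qquad(1\le k\le m,\ 1\le j\le d).
\]
We call $\xi^k$ \emph{chart $k$}, and we regard $G_k$ and $v_k$ as placed in that chart. Its origin is $v_{k-1}$. Let $P_k=G_0\cap\dots\cap G_k$.

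The inequalities $\xi^k\ge0$ repeat earlier ones, so $P_m$ is described by the rows of $G_0$ and the new rows of the caps. For $k\ge1$ we have
\begin{equation}\label{chart}
\varepsilon_1\cdots\varepsilon_k\,\xi^k=L_k(x-v_{k-1}),
\end{equation}
where the matrix $L_k$ is rational and independent of the $\varepsilon$'s. After scaling its rows, the constraint matrix of $P_m$ is therefore rational and independent of the $\varepsilon$'s. Let $D$ be its set of circuits. We first choose the $\mu$'s, which determines $D$, and only then choose the $\varepsilon$'s.

\subsection{Controlling the New Circuits}

With sufficiently uneven scaling, each cap sees only directions that are close to its own circuits.

\begin{mylemma}\label{decouple}
For every $\gamma>0$ we can choose the $\mu_{kj}$ so that $\mu_{kj}\le\gamma\mu_{k,j+1}$ for all $k$ and all $j<d$, and so that for each $k=1,\dots,m$, every element of $D$ is a $\gamma$-circuit of $G_k$ in chart $k$.
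\end{mylemma}

\begin{proof}
We may take all $\varepsilon_k=1$. Treat the $\mu_{kj}$ as indeterminates. Fix $k$, fix $d-1$ rows of the constraint matrix, and write these rows in chart $k$. Let $g(\mu)$ be their cross product, that is, the vector of signed maximal minors. We use $\xi_j$ and $\eta_j$ for the linear parts of $\xi^k_j$ and $\eta^k_j$. Both are facet normals of $G_k$.

A row that comes from some $G_l$ with $l<k$ has the form $\sum_j\alpha_j\mu_{kj}^{-1}\xi_j$. A new row of some $G_l$ with $l>k$ has the form $\sum_j\alpha_j\mu_{k+1,j}\eta_j$. In both cases the $\alpha_j$ are Laurent polynomials that involve none of the variables $\mu_{ki}$ and $\mu_{k+1,i}$. The new rows of $G_k$ are constant. Since the cross product is multilinear and alternating,
\[
g(\mu)=\sum_{I,J\subseteq\{1,\dots,d\}}\alpha_{IJ}\prod_{i\in I}\mu_{ki}^{-1}\prod_{j\in J}\mu_{k+1,j}\cdot g_{IJ},
\]
with only $J=\emptyset$ present if $k=m$. Here each $\alpha_{IJ}$ is a scalar Laurent polynomial in the remaining variables. Each $g_{IJ}$ that occurs is a cross product of $d-1$ facet normals of $G_k$, so it is zero or a circuit of $G_k$. Different pairs $(I,J)$ contribute different monomials. Hence every nonzero coefficient of $g(\mu)$ is a circuit of $G_k$.

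Only finitely many monomials arise as $k$ and the rows vary. By avoiding finitely many hyperplanes, we can choose integers $w_{kj}$, strictly increasing in $j$, so that the substitution $\mu_{kj}=\lambda^{w_{kj}}$ gives distinct monomials distinct degrees. As the integer $\lambda$ grows, each $g(\mu)$ that is not identically zero is dominated by a single term. Its direction thus tends to that of a circuit of $G_k$. Every element of $D$ is a multiple of such a $g(\mu)$, so any sufficiently large $\lambda$ works.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Proposition~\ref{chain}]
Fix $0<\gamma<1/d$. If $d\ge5$, take $\theta$ from Lemma~\ref{cap}, and also require that $\gamma\le\theta$ and that $\gamma\|\eta^k\|\le\theta$ on the new facets of every cap $G_k$ of type (K). Choose the $\mu$'s by Lemma~\ref{decouple}. All walks will start at the vertex $u=e_d$ of $G_0$.

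\smallskip
\emph{The sizes of the caps.} Suppose $P_{k-1}$ has been fixed. As $\varepsilon_k\to0$, the new facets of $G_k$ and the part of the orthant that they cut off shrink to $v_{k-1}$. Choose $\varepsilon_k$ so small that this set meets
\begin{enumerate}[(i)]
\item no facet hyperplane of $P_{k-1}$ that misses $v_{k-1}$, and
\item no segment that misses $v_{k-1}$ and is a step of a $D$-walk in $P_{k-1}$ from $u$ of length at most $n_k$.
\end{enumerate}
This is possible because there are finitely many such walks.

For type (K) we impose one more condition. Let $V'$ be the $\Q$-span of the right-hand sides of $P_{k-1}$, with the rows scaled to be rational. It is countable and contains the coordinates of $u$ and $v_{k-1}$. By~\eqref{chart}, the five new right-hand sides are congruent modulo $V'$ to $\varepsilon_1\cdots\varepsilon_k$ times $N,N-\beta_1,\dots,N-\beta_4$. They are linearly independent modulo $V'$ for all but countably many $\varepsilon_k$, and we avoid the exceptions. Then the rows $F_1,\dots,F_4$ of $P_k$ are generic over $V'+\Q\,\varepsilon_1\cdots\varepsilon_k$.

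By (i) and induction, $P_k$ is simple and all its inequalities define facets. Its graph arises from that of $P_{k-1}$ by replacing $v_{k-1}$ with the graph of $G_k$. This raises the graph diameter by at most the graph diameter of $G_k$, which is at most its number of new facets. So $P_m$ has $f$ facets and graph diameter at most $f-d$, and its circuit walks are its $D$-walks.

\smallskip
\emph{The induction.} A step that changes $\eta^k$ by $\Delta\eta$ is \emph{flat at $v_k$} if $|\Delta\eta_i|\le\gamma\|\Delta\eta\|$ for every fast index $i$. Note that a step that changes only one entry of $\eta^k$, a fast one, is not flat. We prove the following statement, whose case $k=m$ completes the proof.

\begin{quote}
Every $D$-walk in $P_k$ from $u$ to $v_k$ has length at least $n_k$. If its length is exactly $n_k$, then its last step is not flat at $v_k$.
\end{quote}

For $k=0$, the step from $e_d$ to $0$ changes only the fast slack. Now let $k\ge1$, and put $n=n_{k-1}$ and $r=r_{k-1}$. Take a $D$-walk $y^0,\dots,y^\ell$ in $P_k$ from $u$ to $v_k$ with $\ell\le n_k$. Let $q=y^\tau$ be its first point on a new facet of $G_k$.

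The steps before step $\tau$ are stopped by facets of $P_{k-1}$. So by prolonging step $\tau$ we obtain a $D$-walk of length $\tau$ in $P_{k-1}$. By (ii), its last segment contains $v_{k-1}$. This vertex must be an endpoint of the segment, and it is not $y^{\tau-1}$ because $v_{k-1}\notin P_k$. Hence the prolonged walk ends at $v_{k-1}$, and $\tau\ge n$ by induction.

From now on we work in chart $k$, where step $\tau$ has direction $-q$. By Lemma~\ref{decouple}, $q$ is a $\gamma$-entry of $G_k$. We also claim:
\begin{equation}\label{early}
\text{if $\tau=n$, then every largest coordinate of $q$ has index greater than $r$.}
\end{equation}
Indeed, step $\tau$ changes $\eta^{k-1}$ by a multiple of $(q_i/\mu_{ki})_i$. If $q_j$ were a largest coordinate with $j\le r$, then $q_i/\mu_{ki}\le\gamma q_j/\mu_{kj}$ for all $i>r$. The step would then be flat at $v_{k-1}$, contrary to the induction hypothesis.

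\smallskip
\emph{Type (R).} Here $\tau=\ell=n=n_k$ and $q=e_1$. The last step runs along the first axis. It changes only the last entry of $\eta^k$, so it is not flat.

\smallskip
\emph{Type (T).} If $\tau=n+1$, then $\tau=\ell=n_k$ and we argue as for type (R). If $\tau=n$, then~\eqref{early} gives $q_i\ge1/d$ for some $i>r\ge1$. So $q\ne v_k$, and $\ell=n+1$. The last step goes from $q$ to $e_1$. It changes the fast slack $\xi_i$ by at least $1/d>\gamma$ and changes no slack by more than 1, so it is not flat.

\smallskip
\emph{Type (K).} Suppose that $\ell\le n+4$, or that $\ell=n+5$ and the last step is flat. If $\tau=n$, then $q$ is remote by~\eqref{early}, since $r\ge4$. By Lemma~\ref{cap}(a), none of $y^0,\dots,y^n$ lies on $F_1\cup\dots\cup F_4$.

By Lemma~\ref{generic}, the first visits to these four facets occur at four different steps, and each of these steps enters only one facet. If the last step is one of them, then it changes only one entry of $\eta^k$, a fast one, and is not flat. So the first visits must be $y^{n+1},\dots,y^{n+4}$.

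All steps are $\theta$-circuits of $G_k$. Either $y^{n+1}=q$ is a $\theta$-entry, or $y^n=q$ is a remote $\theta$-entry. Finally, either $y^{n+4}=v_k$, or the step from $y^{n+4}$ to $v_k$ is flat. In both cases the slacks of $F_1,\dots,F_4$ at $y^{n+4}$ are at most $\gamma\|\eta^k(y^{n+4})\|\le\theta$. This contradicts Lemma~\ref{cap}(b).
\end{proof}

\subsection{Choosing the Chains}

\begin{proof}[Proof of Theorem~\ref{sharp}]
A chain with no cap of type (R) has $n_m=f-d$, so Proposition~\ref{chain} makes both diameters equal to $f-d$. It remains to cover the stated values of $f$.

If $f\le2d$, use $f-d-1$ caps of type (T). If $2d<f\le3d-3$, then either $(f,d)=(9,4)$, which is Theorem~\ref{Q4thm}, or $d\ge5$. In the latter case, use $d-5$ caps of type (T), which leaves four slow slacks. Follow these with one cap of type (K), and then with $f-2d-1\le d-4$ caps of type (T).

If $d\ge8$, write $f-d-1=5a+b$ with $0\le b\le4$. A cap of type (K) leaves $d-4\ge4$ slow slacks, so we can use $a$ caps of type (K) followed by $b$ caps of type (T).
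\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Take a chain of $f-d-1$ caps in which every $d$th cap has type (R) and the others have type (T). Proposition~\ref{chain} gives the lower bound.

This bound equals $\lfloor f/2\rfloor=\DE(f,2)$ for $d=2$. For $d=3$ it equals $\lfloor2f/3\rfloor-1$, which is $\DE(f,3)$ by a theorem of Klee~\cite[Theorem 2.1]{kimsantos}. For $d=4$ and $f=10,11,12$ it equals $5,6,7$, and these are the values of $\DE(f,4)$ by~\cite{goodey}, \cite{bs} and~\cite{bdhs}, respectively. In the remaining cases $f-d\le6$ and $f\le3d-3$. Here $\DE(f,d)\le f-d$ by~\cite{kleewalkup,bs}, and Theorem~\ref{sharp} gives equality.
\end{proof}

Our method does not reach the Hirsch bound for $d=7$ and $f>18$. Holt's construction~\cite{holt} glues along faces of positive dimension, while our argument relies on entering each cap along a line through a single vertex.

\section{Computational Details}\label{se:comp}

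Our lower bounds use no computer search. The relations~\eqref{rel} and the table in Lemma~\ref{noshort} can be checked by substitution.

It remains to justify the size of the perturbation in $\hat Q_4$. Each row of its constraint matrix has Euclidean length below 500. By Hadamard's inequality, every $4\times4$ minor is less than $10^{11}$ in absolute value. With right-hand side $\mathbf 1$, each slack at a basic solution is thus a rational number with denominator below $10^{11}$. Two different numbers of this kind differ by more than $10^{-22}$. By Cramer's rule, replacing $\mathbf 1$ by $c$ changes each of them by less than $(1+4\cdot10^{11})\cdot3\cdot10^{-40}<10^{-27}$. So nonzero slacks keep their signs, and strict inequalities between slacks are preserved. Since the polytope is simple, its feasible bases are preserved as well.

Finally, all our examples can be made rational. Fix the constraint matrix and the bases of two vertices, and let $b$ vary near its given value. Once we prescribe the circuit and the blocking facet of each step, the points of a walk and its step lengths are linear functions of $b$. It is a closed condition on $b$ that these points are feasible, that the step lengths are nonnegative, and that the walk ends at the second vertex. Steps of length zero can be deleted, and there are finitely many prescriptions of bounded length. A lower bound on the circuit distance therefore persists for all nearby $b$, including rational ones.

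\begin{thebibliography}{BDHS13}

\bibitem[BDF16]{hierarchy}
S.~Borgwardt, J.~A. De Loera, and E.~Finhold.
Edges versus circuits: a hierarchy of diameters in polyhedra.
\emph{Adv. Geom.}, 16:511--530, 2016. arXiv:1409.7638.

\bibitem[BDHS13]{bdhs}
D.~Bremner, A.~Deza, W.~Hua, and L.~Schewe.
More bounds on the diameters of convex polytopes.
\emph{Optim. Methods Softw.}, 28:442--450, 2013. arXiv:0911.4982.

\bibitem[BFH15]{bfh}
S.~Borgwardt, E.~Finhold, and R.~Hemmecke.
On the circuit diameter of dual transportation polyhedra.
\emph{SIAM J. Discrete Math.}, 29:113--121, 2015.

\bibitem[BNS25]{bns}
A.~E. Black, C.~N\"obel, and R.~Steiner.
Short circuit walks in fixed dimension.
arXiv:2510.01916, 2025.

\bibitem[BS11]{bs}
D.~Bremner and L.~Schewe.
Edge-graph diameter bounds for convex polytopes with few facets.
\emph{Exp. Math.}, 20:229--237, 2011.

\bibitem[BSY18]{bsy}
S.~Borgwardt, T.~Stephen, and T.~Yusun.
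On the circuit diameter conjecture.
\emph{Discrete Comput. Geom.}, 60:558--587, 2018. arXiv:1611.08039.

\bibitem[FH99]{fritzscheholt}
K.~Fritzsche and F.~B. Holt.
More polytopes meeting the conjectured Hirsch bound.
\emph{Discrete Math.}, 205:77--84, 1999.

\bibitem[Goo72]{goodey}
P.~R. Goodey.
Some upper bounds for the diameters of convex polytopes.
\emph{Israel J. Math.}, 11:380--385, 1972.

\bibitem[HK98]{holtklee}
F.~B. Holt and V.~Klee.
Many polytopes meeting the conjectured Hirsch bound.
\emph{Discrete Comput. Geom.}, 20:1--17, 1998.

\bibitem[Hol04]{holt}
F.~B. Holt.
Blending simple polytopes at faces.
\emph{Discrete Math.}, 285:141--150, 2004.

\bibitem[KS09]{kimsantos}
E.~D. Kim and F.~Santos.
Companion to ``An update on the Hirsch conjecture''.
arXiv:0912.4235, 2009.

\bibitem[KW67]{kleewalkup}
V.~Klee and D.~W. Walkup.
The $d$-step conjecture for polyhedra of dimension $d<6$.
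\emph{Acta Math.}, 117:53--78, 1967.

\bibitem[Nat26]{natura}
B.~Natura.
Circuit diameter of polyhedra is strongly polynomial.
arXiv:2602.06958, 2026.

\bibitem[San12]{santos}
F.~Santos.
A counterexample to the Hirsch conjecture.
\emph{Ann. of Math.}, 176:383--412, 2012.

\bibitem[SY15]{sy}
T.~Stephen and T.~Yusun.
Circuit diameter and Klee-Walkup constructions.
arXiv:1503.05252, 2015.

\end{thebibliography}

\end{document}
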